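# The Limits of Differentially Private Outsourcing of Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data owner wants an untrusted analyst to find its anomalous records, while its benign records stay differentially private. The owner does not know which records are benign, and the DPOAD framework proposes to escape this circle by iteration. We prove a limit on every such protocol, with any number of rounds and an arbitrarily powerful analyst.

Suppose that an owner of circuit size $s$ gives $(\epsilon,\delta)$-differential privacy to benign $d$-bit records only, and detects an anomaly with advantage noticeably above $\delta$. Then both "benign" and "anomalous" have certificates that can be checked, with no analyst, in size $\tilde O(se^{\epsilon})\cdot\mathrm{poly}(d)$. The threshold $\delta$ and the linear dependence on $s$ and $e^\epsilon$ are optimal. Similar bounds hold under random differential privacy, for aggregate alarms, and for streaming devices after an unlimited learning phase. Consequently, no NP-hard detector can be outsourced unless the polynomial hierarchy collapses. Under the non-uniform nondeterministic strong exponential time hypothesis, outsourcing distance-based detection costs the owner essentially as much as scanning the whole reference set.

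**Index Terms.** Differential privacy, anomaly detection, outsourcing, instance hiding, nondeterministic circuits.

## I. Introduction

Small devices hand anomaly detection to cloud providers because they cannot afford the computation. They also need privacy from those providers. Differential privacy (DP) [2] is attractive here, since adding noise is much cheaper than computing on encrypted data. However, DP hides individual records, and detection must single some of them out. The usual compromise is to protect only benign records [3], [4]. It has been studied in two settings.

- In the *local setting*, a trusted party runs the detector, so it knows which records to protect.
- In the *outsourced setting* of Mohammady et al. [1], the owner must protect the benign records before it knows which ones they are.

The DPOAD framework [1] attacks the second setting iteratively. The analyst learns from noisy data and returns what it has learnt, and the owner uses this to calibrate its later messages. In the end, though, the DPOAD owner evaluates the learnt anomaly scores itself. This leaves the basic question open: *can interaction with an untrusted analyst let an owner use a detector that is too expensive for it?*

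Sometimes it can. Call a graph benign if it is isomorphic to a fixed public graph, and let the owner send a random relabeling of its graph, as in [18]. All benign inputs give the same message distribution, and the analyst identifies every anomaly. The owner never tests isomorphism. So we cannot expect to prove that the owner could have *computed* the label alone. We prove that it could have *verified* the label alone, at nearly the same cost.

**Main Idea.** We replace the analyst by a fixed list of conversations that it had about benign data. By privacy, a new benign record is consistent with these conversations, and this gives a certificate that the record is benign. That half of the argument goes back to Abadi, Feigenbaum and Kilian [6].

Anomalous records are the difficulty. They have no privacy, so their conversations may resemble nothing on the list. We therefore slow the protocol down by sending each of the owner's bits as many noisy copies. The likelihood ratio between a record and the benign population then moves in small steps. An anomalous conversation must pass through a prefix that is only moderately unlikely for benign data, and such prefixes do appear on the list. The certificate of anomaly points to prefixes that the record explains *too well*.

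**Contributions.** Let $\mathsf C$ be the circuit size needed to verify both labels of a detector. Let $s$ be the owner's size. Factors polynomial in the record length, the inverse accuracy and logarithms of the parameters are omitted here.

- **Single anomalies (Theorem IV.2).** If $se^\epsilon$ is below $\mathsf C$, then recall exceeds the false alarm rate by at most about $\delta$. Sending the record in the clear with probability $\delta$ is therefore optimal. One pair of benign and anomalous distributions defeats all protocols, including those that know both distributions.
- **Aggregate alarms (Theorem IV.3).** If $\mathsf C$ exceeds a fixed polynomial in $se^\epsilon$, then $k$ anomalies change the alarm probability by at most about $k\delta$. This holds even if privacy is promised only on entirely benign datasets.
- **Unlimited learning (Theorem IV.4).** The first bound also holds for a device with $w$ bits of memory and size $s$ *per record*, whenever $swe^\epsilon$ is below $\mathsf C$. The learning phase and the stream may be arbitrarily long.
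- **Concrete detectors (Section V).** We derive the consequences for NP-hard and distance-based detectors. We also determine the trade-off between $s$ and $\epsilon$ unconditionally for almost all detectors.

Section II gives the model, and Section III turns protocols into certificates. Section IV proves the main theorems, and Section V applies them. Section VI discusses related work, and Section VII concludes.

## II. Background

### A. Notions and Notations

**Detectors.** A *detector* is a pair of disjoint nonempty sets $B,A\subseteq\{0,1\}^d$, the benign and the anomalous records. Other records may be labeled either way. The sets may be defined by a model or by earlier data.

**Circuits.** Circuits are Boolean with fan-in two, and size counts inputs, gates and outputs. We may also allow lookups in one fixed table, each costing its address length. Sections III and IV hold unchanged if all circuits have access to the same table.

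A nondeterministic circuit accepts an input if some witness makes it output 1. The *certificate size* $\mathsf C$ of a detector is the least $S$ for which there are two nondeterministic circuits of size at most $S$: one accepts $B$ and rejects $A$, and the other accepts $A$ and rejects $B$. Polynomial certificate size means membership in $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$ as a promise problem.

A *score of size $S$* is a function $F(x)=\max_y G(x,y)$, where $G$ is a circuit of size at most $S$ that outputs a binary fraction in $[0,1]$. Fixing some inputs of a score does not increase its size.

The notation $\tilde O(X)$ hides a fixed power of $\log X$. We write $X\lll\mathsf C$ if $cX\log^c(2X)\le \mathsf C$, where $c$ is a sufficiently large absolute constant.

### B. Outsourcing Protocols

The owner holds $x=(x_1,\dots,x_n)$ and exchanges bits with the analyst in a fixed speaking order. The *owner* is a circuit of size $s$ whose inputs are $x$, uniform private coins and the analyst's bits. It outputs its own bits, each depending only on $x$, the coins and earlier bits of the analyst. It also outputs an *alarm* bit, which it need not disclose.

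The *analyst* draws each of its bits from an arbitrary distribution determined by the transcript so far. It follows the protocol and has no computational limit. It may decide the alarm, by sending it as a last bit.

We write $V_x$ for the distribution of the transcript and $\mathrm{acc}(x)$ for the alarm probability. For a distribution $\pi$ on inputs, $V_\pi$ and $\mathrm{acc}(\pi)$ are the averages over $x\sim\pi$.

Let $P$ and $Q$ be distributions on $B$ and $A$. For $I\subseteq[n]$, let $D_I$ draw the records in $I$ from $Q$ and the rest from $P$, independently. The *advantage* on $I$ is
$$\mathrm{adv}(I)=|\mathrm{acc}(D_I)-\mathrm{acc}(P^n)|.$$
For a single position, this is the gap between recall and false alarm rate. The *worst-case advantage* is its minimum over $P$ and $Q$.

### C. Differential Privacy for Benign Records

For $K\ge1$, let
$$H_K(V\|W)=\sum_\tau\big(V(\tau)-KW(\tau)\big)_+=\max_E\big(V(E)-KW(E)\big).$$
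This quantity is jointly convex and does not increase under post-processing. The case $K=1$ is total variation distance.

**Definition II.1.** A protocol is *$(\epsilon,\delta)$-private on $P$* if, for every position $i$,
$$\mathbb E\,H_{e^\epsilon}(V_x\|V_{x'})\le\delta,$$
where $x\sim P^n$ and $x'$ is obtained by redrawing $x_i$ from $P$. It is *$(\epsilon,\delta)$-private for benign records* if this holds for every $P$ on $B$.

This requirement is weak, which makes our lower bounds stronger. It follows from $(\epsilon,\delta)$-DP under replacement of one record, even when DP is required only on $B^n$. With $\delta=\gamma$, it also follows from $(\epsilon,\gamma)$-random differential privacy [5] under $P$, the notion adopted by DPOAD.

## III. The Certification Framework

### A. The Building Blocks

#### 1) Certified Counting

We need the Goldwasser–Sipser set lower bound [11] with nearly linear overhead.

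**Lemma III.1.** *Let $R(y,r)$ be a circuit of size $s$, where $r\in\{0,1\}^\rho$, and let $Z(y)=|\{r:R(y,r)=1\}|$. For every set $\mathcal Y$ of inputs and $0<\eta\le1/2$, there is a circuit $G$ of size $\tilde O(s\eta^{-2}\log(2|\mathcal Y|))$ such that, for all $y\in\mathcal Y$,*
$$(1-\eta)Z(y)\le\max_z G(y,z)\le(1+\eta)Z(y).$$

*Proof.* Let $k=\lceil36/\eta^2\rceil$. Let $h:\{0,1\}^\rho\to\{0,1\}^\rho$ be a random affine map with a Toeplitz matrix. It is pairwise independent, and has size $\tilde O(\rho)$ by fast polynomial multiplication.

A witness consists of a level $j\in\{0,\dots,\rho\}$ and a strictly increasing list of $\ell\le4k$ strings $r$. The circuit checks that each string has $R(y,r)=1$ and that $h(r)$ begins with $j$ zeros. If the checks pass, and $j=0$ or $\ell\ge k$, it outputs $\ell2^j$. Otherwise it outputs 0.

Fix $y$. The number of strings that pass at level $j$ has mean $m_j=Z(y)2^{-j}$ and variance at most $m_j$. Level 0 never overestimates. By Chebyshev's inequality, a level $j\ge1$ permits an output above $(1+\eta)Z(y)$ with probability at most $1/(\eta^2m_j)$ if $m_j\ge k/2$, and at most $4m_j/k^2$ otherwise. These two geometric series sum to at most $8/(\eta^2k)$.

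If $Z(y)\le4k$, level 0 attains $Z(y)$. Otherwise some level has $2k<m_j\le4k$. That level attains at least $(1-\eta)Z(y)$, except with probability $1/(2\eta^2k)$. The total failure probability is at most $1/4$.

Take the median of $O(\log(2|\mathcal Y|))$ independent copies with separate witnesses. The maximum of the median is the median of the maxima. By Hoeffding's inequality and a union bound, one choice of hash functions works for all of $\mathcal Y$. ∎

#### 2) Slow Disclosure

The next transformation is used in protocol compression [12].

**Lemma III.2.** *Let $\eta\le1/2$ be a power of two, and let $0<\beta\le1/2$. A protocol with owner size $s$ can be changed into one, marked by primes, with owner size $O(s\eta^{-2}\log(s/\beta)\log(1/\eta))$ such that:*

1. *given any input and any transcript prefix, each value of the owner's next bit has probability between $(1-\eta)/2$ and $(1+\eta)/2$;*
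2. *for all $x$, $\pi$ and $K$, we have $|\mathrm{acc}'(x)-\mathrm{acc}(x)|\le\beta$ and*
$$H_K(V'_x\|V'_\pi)\le H_K(V_x\|V_\pi)+(K+1)\beta.$$

*Proof.* Let $r$ be the least odd integer with $r\ge2\eta^{-2}\ln(s/\beta)$. The owner sends each bit $r$ times and flips each copy independently with probability $(1-\eta)/2$. The analyst decodes by majority. Fresh noise gives the first property.

By Hoeffding's inequality, some majority is wrong with probability at most $se^{-r\eta^2/2}\le\beta$. Outside this event, the execution agrees with running the original protocol and adding the noise afterwards. The latter is a post-processing of the original transcript, which gives the second property. ∎

#### 3) A Hard Pair of Distributions

We use the minimax argument familiar from hard-core distributions [13].

**Lemma III.3.** *There is an absolute constant $c_0>0$ with the following property. For every detector and $\alpha\in(0,1)$, there are distributions $P$ on $B$ and $Q$ on $A$, and a sign $\chi\in\{-1,1\}$, such that every score $F$ of size at most $c_0\alpha^2\mathsf C/d$ satisfies*
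$$\chi\cdot(\mathbb E_QF-\mathbb E_PF)\le\alpha.$$

*Proof.* Suppose that accepting $A$ and rejecting $B$ requires size $\mathsf C$, and take $\chi=1$. The other case is symmetric. Put $S=c_0\alpha^2\mathsf C/d$.

Consider the finite game in which a maximizer picks a score $F$ of size $S$, a minimizer picks $(b,a)\in B\times A$, and the payoff is $F(a)-F(b)$. If its value is at most $\alpha$, let $P$ and $Q$ be the marginals of the minimizer's optimal strategy.

Otherwise, some distribution on scores has a mean $\bar F$ with $\bar F(a)-\bar F(b)>\alpha$ for every pair. Sample $k=\lceil2(d+1)/\alpha^2\rceil$ scores from it. By Hoeffding's inequality, with positive probability their average is within $\alpha/2$ of $\bar F$ on all $2^d$ records. Their sum is then larger at every point of $A$ than at any point of $B$. Guess the $k$ witnesses, add the outputs and compare with a threshold. This nondeterministic circuit accepts $A$, rejects $B$ and has size $O(kS)$. For small $c_0$ this is less than $\mathsf C$, a contradiction. ∎

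### B. The Framework

We now remove the analyst.

**Theorem III.4.** *Consider a protocol with $m$-bit inputs and owner size $s$. Let $\pi$ be any distribution on inputs, let $K\ge1$ and $\alpha\in(0,1)$, and put $e(x)=H_K(V_x\|V_\pi)$. There are scores $F^+$ and $F^-$ of size $\tilde O(sKm^2\alpha^{-7})$ such that, for every $x\in\{0,1\}^m$,*
$$\mathrm{acc}(x)-\alpha\le F^+(x)\le\mathrm{acc}(x)+e(x)+\alpha,$$
$$\mathrm{acc}(x)-e(x)-\alpha\le F^-(x)\le\mathrm{acc}(x)+\alpha.$$

The key point is that the lower bound on $F^+$ does not involve $e(x)$. It holds for inputs that have no privacy at all.

*Proof.* Round $K$ up to an integer, which can only decrease $e(x)$. Choose a power of two $\eta\in(\alpha/16,\alpha/8]$, and put $\Lambda=K/\eta$.

**Step 1: Likelihood ratios.** Apply Lemma III.2 with $\beta=\eta/(K+1)$. Let $s'$ be the new owner size and $T\le s'$ the new transcript length. Put $\mu=V'_\pi$ and $e'(x)=H_K(V'_x\|\mu)$. Then
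$$|\mathrm{acc}'(x)-\mathrm{acc}(x)|\le\eta,\qquad e'(x)\le e(x)+\eta.\tag{1}$$

For a prefix $u$, let $p_x(u)$ be the fraction of coins on which the owner, given $x$ and the analyst's bits in $u$, produces the owner's bits in $u$. Let $p_\pi(u)=\mathbb E_{x\sim\pi}\,p_x(u)$, which is positive because of the noise. For a full transcript $\tau$, let $p^{\rm al}_x(\tau)$ be the fraction of coins that are consistent with $\tau$ and also raise the alarm. Define
$$L_t=\frac{p_x(\tau_{\le t})}{p_\pi(\tau_{\le t})},\qquad L^*=\max_{0\le t\le T}L_t,\qquad L^{\rm al}=\frac{p^{\rm al}_x(\tau)}{p_\pi(\tau)}\le L_T.$$

The probability of a prefix $u$ on input $x$ is $p_x(u)$ times a factor that depends only on the analyst and on $u$. Hence
$$V'_x(\tau_{\le t})=L_t\,\mu(\tau_{\le t}),\qquad \mathbb E_\mu L^{\rm al}=\mathrm{acc}'(x).\tag{2}$$
Also $L_0=1$ and $L_{t+1}\le\kappa L_t$, where $\kappa=(1+\eta)/(1-\eta)$.

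**Step 2: Two bounded estimators.** Let $g^-=\min(L^{\rm al},\Lambda)$. Since $0\le L^{\rm al}-g^-\le(L_T-K)_+$,
$$\mathrm{acc}'(x)-e'(x)\le\mathbb E_\mu g^-\le\mathrm{acc}'(x).\tag{3}$$

For $\theta\in[\Lambda/2,2\Lambda]$, let
$$g_\theta=\max\big\{\theta\cdot\mathbf 1[L^*\ge\theta],\ \min(L^{\rm al},\theta)\big\}.$$
Let $E$ be the event $L^*\ge\theta$. Since $\theta>1$, the ratio lies in $[\theta,\kappa\theta]$ when it first reaches $\theta$. Summing (2) over the prefixes where this happens gives
$$\theta\mu(E)\le V'_x(E)\le\kappa\theta\mu(E).\tag{4}$$
The function $g_\theta$ equals $\theta$ on $E$ and $L^{\rm al}$ off $E$. Therefore
$$\mathbb E_\mu g_\theta=\theta\mu(E)+\Pr\nolimits_x[\text{alarm and not }E].$$
By (4), this lies between $\kappa^{-1}\Pr_x[\text{alarm or }E]$ and $\Pr_x[\text{alarm or }E]$. In particular, it is at most 1.

Inequality (4) also gives $\mu(E)\le1/\theta$, so
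$$V'_x(E)\le e'(x)+K\mu(E)\le e'(x)+2\eta.$$
Using $\kappa^{-1}\ge1-2\eta$, we conclude that
$$\mathrm{acc}'(x)-2\eta\le\mathbb E_\mu g_\theta\le\mathrm{acc}'(x)+e'(x)+2\eta.\tag{5}$$

**Step 3: A fixed list of transcripts.** Put $\theta_1=\Lambda/(1-\eta)$ and $\theta_2=\Lambda/(1+\eta)$. Each of $g^-$, $g_{\theta_1}$ and $g_{\theta_2}$ takes values in $[0,2\Lambda]$ and has mean at most 1. Its variance is thus at most $2\Lambda$.

Draw $q$ independent transcripts from $\mu$. By Bernstein's inequality, each empirical mean is within $\eta$ of its expectation, except with probability $2\exp(-q\eta^2/(6\Lambda))$. Let $q$ be the least power of two with $q\ge6\Lambda(m+2)/\eta^2$. Then some list is accurate for all three functions and all $2^m$ inputs. Fix this list.

**Step 4: Certifying the estimators.** The numerators of $L_t$ and $L^{\rm al}$ count coins that pass a test of size $\tilde O(s')$. Apply Lemma III.1 with accuracy $\eta/3$. Here $\mathcal Y$ ranges over the inputs $x$, the listed transcripts, and the choice of a prefix length or of the alarm count. Thus $|\mathcal Y|\le2^mq(T+2)$.

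The denominators do not depend on $x$ and are at least $3^{-T}$. For each listed transcript, hardwire their reciprocals in floating point with relative error $\eta/3$. This takes $O(\log(T/\eta))$ bits per prefix. We obtain estimates $\hat L_t$ and $\hat L^{\rm al}$, each a maximum over witnesses, within a factor $1\pm\eta$ of the true values.

For each listed transcript, the witness now names *one* time $t$ and supplies counting witnesses for $L_t$ and $L^{\rm al}$. Maximizing over witnesses, the circuit computes
$$\hat g^+=\max\big\{\Lambda\cdot\mathbf 1[\max_t\hat L_t\ge\Lambda],\ \min(\hat L^{\rm al},\Lambda)\big\},\qquad \hat g^-=\min(\hat L^{\rm al},\Lambda).$$
This is valid because both expressions are nondecreasing in the estimates. The same monotonicity gives
$$(1-\eta)g_{\theta_1}\le\hat g^+\le(1+\eta)g_{\theta_2},\qquad(1-\eta)g^-\le\hat g^-\le(1+\eta)g^-.$$

Let $F^\pm$ be the average of $\hat g^\pm$ over the list, capped at 1. By Step 3,
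$$\mathbb E_\mu g_{\theta_1}-2\eta\le F^+\le\mathbb E_\mu g_{\theta_2}+3\eta,\qquad \mathbb E_\mu g^--2\eta\le F^-\le\mathbb E_\mu g^-+3\eta.$$
Together with (1), (3) and (5), this gives the stated bounds with error at most $7\eta\le\alpha$.

Up to logarithmic factors, each transcript costs $s'\eta^{-2}m$, and $s'$ is $s\eta^{-2}$. There are $q=O(Km\eta^{-3})$ transcripts, so the total size is $\tilde O(sKm^2\alpha^{-7})$. ∎

## IV. Analysis

Fix a detector with certificate size $\mathsf C$. All three main theorems follow from one inequality.

**Lemma IV.1.** *For every $\alpha\in(0,1)$ there are $P$ on $B$ and $Q$ on $A$ with the following property. If a protocol on $k$ records has owner size $s$, and $K\ge1$ satisfies $sKk^2d^3\alpha^{-9}\lll\mathsf C$, then*
$$|\mathrm{acc}(Q^k)-\mathrm{acc}(P^k)|\le\mathbb E_{x\sim P^k}H_K(V_x\|V_{P^k})+(k+2)\alpha.$$

*Proof.* Take $P$, $Q$ and $\chi$ from Lemma III.3, and write $\bar e$ for the expectation on the right. Apply Theorem III.4 with $\pi=P^k$ and $m=kd$. By the size assumption, Lemma III.3 applies to $F^\pm$ once all records but one are fixed. Changing one record at a time gives
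$$\chi\cdot(\mathbb E_{Q^k}F^\pm-\mathbb E_{P^k}F^\pm)\le k\alpha.$$
If $\chi=1$, then
$$\mathrm{acc}(Q^k)-\alpha\le\mathbb E_{Q^k}F^+\le\mathbb E_{P^k}F^++k\alpha\le\mathrm{acc}(P^k)+\bar e+(k+1)\alpha.$$
If $\chi=-1$, then
$$\mathrm{acc}(P^k)-\bar e-\alpha\le\mathbb E_{P^k}F^-\le\mathbb E_{Q^k}F^-+k\alpha\le\mathrm{acc}(Q^k)+(k+1)\alpha.$$
In either case, negating the alarm gives the bound in the other direction. ∎

### A. Detecting a Single Anomaly

**Theorem IV.2.** *For every $\alpha\in(0,1)$ there are $P$ on $B$ and $Q$ on $A$ with the following property. If a protocol with owner size $s$ is $(\epsilon,\delta)$-private on $P$ and*
$$s\,e^\epsilon d^3\alpha^{-9}\lll\mathsf C,$$
*then $\mathrm{adv}(\{i\})\le\delta+\alpha$ for every position $i$.*

*Proof.* Use Lemma IV.1 with accuracy $\alpha/3$. Hardwiring the other records $z$ gives a protocol on one record. Its advantage is at most
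$$\mathbb E_{x\sim P}H_{e^\epsilon}(V_{z,x}\|V_{z,P})+\alpha\le\mathbb E_{x,x'\sim P}H_{e^\epsilon}(V_{z,x}\|V_{z,x'})+\alpha,$$
where the inequality is convexity. Now average over $z\sim P^{n-1}$. ∎

The protocol is chosen after $P$ and $Q$. So even an analyst who has learnt both distributions exactly cannot beat the bound.

### B. Detecting Many Anomalies

An owner might settle for an alarm that fires only when many records are anomalous. We cannot simply apply Theorem IV.2 repeatedly, because Definition II.1 promises nothing once the first anomaly is present. We first make the view nearly independent of the whole benign input. This step is related to Drucker's disguising distributions [9].

**Theorem IV.3.** *For every $\epsilon\ge0$ and $\alpha\in(0,1)$ there are $P$ on $B$ and $Q$ on $A$ with the following property. If a protocol with owner size $s$ is $(\epsilon,\delta)$-private on $P$ and $(se^\epsilon/\alpha)^{33}\lll\mathsf C$, then for every $I\subseteq[n]$,*
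$$\mathrm{adv}(I)\le|I|(\delta+\alpha).$$

*Proof.* Put $K=e^\epsilon$, and let $N$ be the least power of two with $N\ge K/\alpha^2$. Take $P$ and $Q$ from Lemma IV.1 with accuracy $\alpha_0=\alpha/(6N)$. Relabel so that $I=\{1,\dots,k\}$ with $k\ge1$. Draw the other records from $P$ and hardwire them. All expectations below include this choice.

Define a new protocol whose input $U$ consists of $k$ lists of $N$ records. The owner privately selects a uniform entry from each list and runs the old protocol on the selected records. If all entries are drawn from $P$, or all from $Q$, the alarm probability is that of the old protocol on $P^k$, or on $Q^k$. We claim that, for $U\sim P^{kN}$,
$$\mathbb E\,H_1(V_U\|V_{P^{kN}})\le k\Big(\delta+\tfrac12\sqrt{K/N}\Big).\tag{6}$$

Let $J_i$ be the transcript distribution when the first $i$ records are selected from their lists and the rest are drawn from $P$. Then $J_0=V_{P^{kN}}$ and $J_k=V_U$.

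Fix the first $i-1$ lists. Let $W_x$ be the version of $J_i$ in which record $i$ equals $x$. Then
$$J_{i-1}=W:=\mathbb E_{x\sim P}W_x,\qquad J_i=\frac1N\sum_{j=1}^NW_{u_j},$$
where $u_1,\dots,u_N$ is the $i$-th list. Define, pointwise, $W^0_x=\min(W_x,KW)$ and $W^0=\mathbb E_xW^0_x\le W$. Then
$$(J_i-W)_+\le\frac1N\sum_j(W_{u_j}-KW)_++\Big(\frac1N\sum_jW^0_{u_j}-W^0\Big)_+.$$

Sum over transcripts and take expectations. By joint convexity and privacy on $P$, the first term contributes at most $\delta$. At a transcript $\tau$, the expression inside the second positive part has mean zero and variance at most $KW(\tau)^2/N$. Its positive part therefore has mean at most $\frac12W(\tau)\sqrt{K/N}$. Summing over $\tau$ and $i$ proves (6).

The new owner has size $O(sN)$, and $kd\le s$. The size requirement of Lemma IV.1, for $kN$ records and the divergence $H_1$, is thus $O(s^4N^{12}\alpha^{-9})=O((se^\epsilon/\alpha)^{33})$. That lemma and (6) give
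$$\mathrm{adv}(I)\le k(\delta+\alpha/2)+(kN+2)\alpha_0\le k(\delta+\alpha).\qquad∎$$

### C. Unlimited Learning and Long Streams

So far, $s$ has covered all of the owner's work. A lightweight device may instead run for a very long time and do little work on each record.

A *streaming owner* has $w\ge1$ bits of secret memory. An arbitrary learning phase, free of charge, produces its initial state and the analyst's initial view $\tau_0$. These may have any joint distribution that is independent of the later records.

In epoch $i$, the owner runs a circuit of size $s$ on its state, the record $x_i$ and fresh coins. It exchanges a transcript $\tau_i$ with the analyst and outputs an alarm and a new state. The analyst remembers everything, and privacy refers to its whole view $(\tau_0,\dots,\tau_n)$. Let $\mathrm{adv}_i$ be the advantage of the $i$-th alarm on $\{i\}$.

**Theorem IV.4.** *For every $\alpha\in(0,1)$ there are $P$ on $B$ and $Q$ on $A$ with the following property. Suppose that a streaming protocol on $n\ge16w/\alpha^2$ records is $(\epsilon,\delta)$-private on $P$, and that*
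$$s\,w\,e^\epsilon d^3\alpha^{-12}\lll\mathsf C.$$
*Then $\frac1n\sum_{i=1}^n\mathrm{adv}_i\le\delta+\alpha$.*

*Proof.* We show that revealing an old state barely harms the privacy of a typical later record. That state can then be hardwired.

Take $P$ and $Q$ from Lemma IV.1 with accuracy $\alpha/6$. Put $K=e^\epsilon$, $\eta=\alpha/4$ and $k=\lceil16w/\alpha^2\rceil$. Split the stream into consecutive blocks with lengths between $k$ and $2k$. It suffices to bound the average in one block. Suppose that it starts after epoch $b$, and let $\sigma$ be the state at that time.

Draw all records from $P$. For $i$ in the block, let
$$Y=Y_i=(\tau_0,x_1,\tau_1,\dots,x_{i-1},\tau_{i-1}).$$
Let $W_x^{Y}$ be the distribution of $\tau_i$ given $Y$ and $x_i=x$. Let $W_x^{Y,\sigma}$ be its distribution given $\sigma$ as well. Dropping the subscript means averaging over $x\sim P$.

The record $x_i$ is independent of $(Y_i,\sigma)$. The chain rule for mutual information therefore gives
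$$\sum_iI(\sigma;\tau_i\mid Y_i,x_i)=\sum_iI(\sigma;x_i,\tau_i\mid Y_i)\le w,$$
where the sums run over the block. Put $\zeta_i=\mathbb E\,H_1(W_x^{Y,\sigma}\|W_x^Y)$. By the inequalities of Pinsker and Jensen, the average of $\zeta_i$ over the block is at most $\sqrt{w/k}\le\alpha/4$.

Changing $x_i$ does not affect earlier epochs. So privacy, post-processing and convexity give $\mathbb E\,H_K(W_x^Y\|W^Y)\le\delta$. Hence
$$\mathbb E\,H_K(W_x^{Y,\sigma}\|W^Y)\le\delta+\zeta_i.$$
To change the reference distribution, use the pointwise inequality
$$\Big(W_x^{Y,\sigma}-\tfrac K\eta W^{Y,\sigma}\Big)_+\le\big(W_x^{Y,\sigma}-KW^Y\big)_++W_x^{Y,\sigma}\,\mathbf 1\big[W^{Y,\sigma}<\eta W^Y\big].$$
Averaged over $x\sim P$, the last term has total mass at most $\eta$. Therefore
$$\mathbb E\,H_{K/\eta}(W_x^{Y,\sigma}\|W^{Y,\sigma})\le\delta+\zeta_i+\eta.\tag{7}$$

Now fix $\sigma$, the transcripts $\tau_0,\dots,\tau_b$ and the records before $x_i$. Epochs $b+1,\dots,i$ form a protocol on the single record $x_i$, with fresh coins and owner size $O(ks)$. Its transcript before epoch $i$ does not depend on $x_i$. So its value of $\mathbb E_{x\sim P}H_{K/\eta}(V_x\|V_P)$, averaged over what we fixed, is the left side of (7).

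The size requirement of Lemma IV.1 is $O(ks(K/\eta)d^3\alpha^{-9})=O(swe^\epsilon d^3\alpha^{-12})$. We obtain $\mathrm{adv}_i\le\delta+\zeta_i+\alpha/4+\alpha/2$. Averaging over the block completes the proof. ∎

### D. Discussion

**The threshold is exact.** Let $1/\delta\ge n$ be a power of two. The owner picks a uniform $j\in[1/\delta]$ and, if $j\le n$, sends $x_j$ and receives its label. This protocol is $(0,\delta)$-DP and has advantage $|I|\delta$ on every $I$, for every detector. The terms in $\delta$ therefore cannot be improved. For streams, run the case $n=1$ in each epoch.

**Relation to DPOAD.** The theorems do not conflict with the experiments of [1]. A detector given by a small learnt histogram has small certificate size. The theorems show that no refinement of sensitivity learning extends the approach to detectors whose labels are too costly for the owner to verify.

**Scope.** Privacy here is statistical, and there is one analyst. Fully homomorphic encryption [19] avoids the bounds by giving only computational privacy. We do not claim that every detector with small certificates can be outsourced.

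## V. Applications

### A. NP-Hard Detectors

**Corollary V.1.** *Suppose that a family of detectors has protocols with $s=\mathrm{poly}(d)$ that are $(\epsilon,\delta)$-private for benign records, where $\epsilon=O(\log d)$. Suppose also that the worst-case advantage is at least one of the following:*

1. *$\delta+1/\mathrm{poly}(d)$ on a single position;*
2. *$n\delta+1/\mathrm{poly}(d)$ between all-benign and all-anomalous datasets;*
3. *$\delta+1/\mathrm{poly}(d)$ in every epoch of arbitrarily long streams, with $w=\mathrm{poly}(d)$.*

*Then the family is in $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$.*

*Proof.* Choose an inverse polynomial $\alpha$ so small that the conclusion of Theorem IV.2, IV.3 or IV.4 fails. The size hypothesis of that theorem must then fail, so $\mathsf C\le\mathrm{poly}(d)$. ∎

If the detector is NP-hard or coNP-hard under many-one reductions, this gives $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. The polynomial hierarchy then collapses to its third level [20].

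Such detectors arise even when normal data has an efficient generative model. Consider the generator that takes a formula and an assignment. It outputs the formula if the assignment satisfies it, and a fixed satisfiable formula otherwise. Flagging the records that have probability zero under this model is coNP-hard.

### B. Distance-Based Detectors

Given a reference set of $M$ points and a radius, call a record benign if some reference point lies within that Hamming radius, and anomalous otherwise. This is the simplest distance-based detector, of the kind studied in [4]. Scanning the reference set takes size $\tilde O(Md)$.

The *non-uniform nondeterministic strong exponential time hypothesis* [15] states the following. For every $\xi>0$ there is a $k$ such that unsatisfiable $k$-CNF formulas on $N$ variables cannot be recognized by nondeterministic circuits of size $O(2^{(1-\xi)N})$.

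**Corollary V.2.** *The hypothesis is false if there are constants $a\in\mathbb N$ and $\xi>0$ with the following property. For each fixed $k$ and all large $M$, every distance-based detector with $d\le(\log M)^k$ has a protocol that*

- *is $(\epsilon,\delta)$-private for benign records;*
- *has worst-case advantage at least $\delta+1/\log M$ on some position; and*
- *satisfies $se^\epsilon\le M^{1-\xi}$, where the owner may use a fixed precomputed table of $M^a$ bits.*

*The same holds for protocols on arbitrarily long streams that have this advantage in every epoch and satisfy $swe^\epsilon\le M^{1-\xi}$.*

*Proof.* We adapt the reduction from satisfiability to orthogonal vectors [16], making the reference set independent of the formula.

Let $M=2^\nu$. Enumerate the $D\le(2\nu+1)^k$ clauses with at most $k$ literals on $\nu$ variables, including the empty clause. Use three coordinates for each clause.

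- A formula is encoded by $110$ if it contains the clause, and by $000$ otherwise.
- An assignment is encoded by $001$ if it falsifies the clause, and by $100$ otherwise.

The distance between the two encodings is $D$ plus twice the number of clauses of the formula that the assignment falsifies. Take the $M$ assignments as the reference set, with radius $D$. A formula is then anomalous exactly when it is unsatisfiable, and $d=3D\le\nu^{k+1}$ for large $\nu$.

Apply Theorem IV.2, or Theorem IV.4, with $\alpha=1/(2\nu)$ and with access to the table. Unsatisfiability on $\nu$ variables then has a nondeterministic circuit with table lookups of size $S=M^{1-\xi}\mathrm{poly}(\nu)$.

Given a formula on $N$ variables, put $\nu=\lfloor N/(a+1)\rfloor$. Restrict its first $N-\nu$ variables in all $J=2^{N-\nu}\ge M^a$ ways. Run one copy of the circuit on each restriction, and accept if all copies accept.

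The $J$ copies of a table gate can be evaluated together by an ordinary circuit of size $J\cdot\mathrm{poly}(N)$. Use a sorting network to sort the table entries and the queries by address, copy each entry to the queries that follow it, and sort back. The total size is
$$JS\cdot\mathrm{poly}(N)=2^{(1-\xi/(a+1))N}\mathrm{poly}(N).$$
The saving in the exponent does not depend on $k$, which contradicts the hypothesis. ∎

### C. An Unconditional Trade-off

**Corollary V.3.** *Consider detectors with $A\cup B=\{0,1\}^d$.*

1. *For all but a vanishing fraction of them, the following holds. Every protocol that is $(\epsilon,\delta)$-private for benign records and has worst-case advantage at least $\delta+1/d$ on some position satisfies $se^\epsilon\ge2^d/\mathrm{poly}(d)$.*
2. *For each of them and each $\ell\in\{0,\dots,d\}$, there is an $(\epsilon,0)$-DP protocol with advantage $1/2$, $e^\epsilon=2^\ell+1$ and $s=O(2^{d-\ell}+d)$.*

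*Proof.* There are $2^{O(S\log S)}$ nondeterministic circuits of size $S$. So almost all detectors have $\mathsf C=\Omega(2^d/d)$, and Theorem IV.2 gives the first part.

For the second part, the owner tosses a fair coin. On heads it sends the first $\ell$ bits of its record, and on tails it sends $\ell$ uniform bits. The likelihood ratio between any two records is at most $2^\ell+1$. The analyst returns the labels of all $2^{d-\ell}$ completions. The owner raises the alarm if the coin was heads and its record is labeled anomalous. Recall is $1/2$, and there are no false alarms. ∎

Thus neither the exponent of $s$ nor that of $e^\epsilon$ in Theorem IV.2 can be lowered. For almost all detectors, two messages are as good as any number of iterations, up to a factor $\mathrm{poly}(d)$ in the owner's size.

## VI. Related Work

Bittner et al. [3] and Asif et al. [4] restrict the protection given to anomalies when the analyst is trusted. Mohammady et al. [1] pose the outsourced problem and propose iteration. Du et al. [21] study private interaction with an untrusted prover for testing distributions, where the main resource is the number of samples.

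The closest results come from instance hiding. Abadi, Feigenbaum and Kilian [6] show that a language that can be decided with an oracle's help, while revealing only the input length, lies in $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$. Mu and Vasudevan [7] prove this containment for statistically instance-hiding interactive proofs. Both require *all* inputs to be hidden, so that a stored transcript is typical for either label. Our score $F^-$ is a truncated form of their argument. The score $F^+$ is what handles inputs that are not hidden.

Applebaum and Raykov [8] study randomized encodings that hide only one side of a problem, and relate them to non-interactive statistical zero knowledge. Drucker [9] and Ball et al. [10] derive complexity consequences from compressing and lossy reductions. These arguments use an efficient sampler for the owner's message. With an unbounded interactive analyst, the transcript need not have one. To our knowledge, no earlier published bound covers one-sided differential privacy with arbitrarily many rounds.

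Private information retrieval offers parallels for arbitrary tables. Patel, Persiano and Yeo [17] prove a trade-off of the same shape as Corollary V.3 for differentially private access, in a restricted storage model. Ishai, Shi and Wichs [14] show that a bounded secret hint has limited value over many queries, an idea that also underlies Theorem IV.4. Our bounds apply to each individual detector, including explicit ones that the owner knows in full.

## VII. Conclusion

We have shown that an owner who outsources anomaly detection with differential privacy must be nearly powerful enough to verify both labels alone. A weaker owner can do essentially no better than to disclose records with the probability that $\delta$ allows. Giving up the privacy of anomalies does not remove this limit, and neither does knowing the data distribution or adding rounds. Two questions remain open: which detectors with small certificates can be outsourced, and whether an owner with large memory can amortize its work over a batch.
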